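\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\intd}[1]{\,\mathrm{d}#1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Bigl\lVert #1\Bigr\rVert}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\1}[1]{\mathbf{1}\{#1\}}
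\allowdisplaybreaks

\begin{document}

\title{Maximal Inequalities for Spatial Processes and the\\ Critical Kernel Exponent in Functional Regression\\ on Lipschitz Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many observations a smoothing window must contain for the functional kernel regression estimator to be uniformly consistent on a ball of Lipschitz functions on $[0,1]^d$, when nothing else is assumed about the law of the regressor. For the kernel $(1-u^2)_+^q$ the answer changes at $q=2d/(d+2)$. From this value on, a power of $\log V$ is enough, where $V$ is the sample size. Below it, $V^{1-q(d+2)/(2d)}$ observations are sufficient and in general necessary, up to logarithmic factors. This holds for $\alpha$-mixing regressors on a lattice of any dimension, with Hilbert space-valued errors which are asymptotically centered given the regressors. If the data are only jointly $\alpha$-mixing, the upper bound holds with twice the critical exponent. That case rests on a maximal inequality for $\alpha$-mixing fields in which the lattice dimension affects only logarithmic factors.\medskip\\
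\noindent{\bf Keywords:} Functional data; Kernel regression; Maximal inequalities; Random fields; Strong mixing; Uniform consistency\\
\noindent{\bf MSC 2020:} Primary: 62G08; 62R10. Secondary: 60E15; 62G20; 62M40
\end{abstract}

This article is about the uniform consistency of kernel regression when the regressor is a function and the data are observed on a lattice. In a Euclidean space the basic requirement is well understood. The expected number of observations in each window should grow faster than the logarithm of the sample size, and the shape of the kernel hardly matters, see \cite{EM}. The reason is that the translates of the usual kernels form Vapnik--Chervonenkis classes; \cite{Portier} gives relative deviation bounds for such classes. In a function space this property is lost.

Uniform rates for functional regressors go back to \cite{FV}. \cite{FLTV} express the rate through the entropy of the set of evaluation points at the scale $(\log V)/V$. For a ball of Lipschitz functions this entropy is too large. Entropy conditions also underlie the recent results for dependent data of \cite{MT} and \cite{Bouka}. In addition, such theorems put regularity conditions on the small ball probabilities, and some common conditions of this kind force a finite dimension, see \cite{AF}.

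The closest work is \cite{Krebs}, who treats balls $\cG(R)$ of Lipschitz functions on a $d$-dimensional domain and $\alpha$-mixing data on $\Z^N$. Besides several regularity conditions, his theorem needs more than $V^{1-2/(N(5d+2))}$ expected observations in each window. He traces the loss in $d$ to the covering of $\cG(R)$ and the loss in $N$ to the effective sample size $V^{1/N}$ in his exponential inequality. A related inequality is given by \cite{VKF}.

We drop the regularity conditions and ask how many observations per window are really needed. The answer depends on how fast the kernel vanishes at the boundary of its support. For $K(u)=(1-u^2)_+^q$ and errors which are asymptotically centered given the regressors, the number is
$$
V^{(1-q/\beta)_+},\qquad\text{where }\beta=\frac{2d}{d+2},
$$
up to logarithmic factors and for every $N$ (Theorems~\ref{Upper} and~\ref{Lower}). So the Epanechnikov kernel ($q=1$) needs only a power of $\log V$ for curves and images, but it can need $V^{1/6}$ observations per window for volumes. Under joint $\alpha$-mixing alone we prove the upper bound with $2\beta$ in place of $\beta$. We do not know whether this factor $2$ is necessary.

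The proofs use several ideas from other areas. Replacing a half-space by a Gaussian perturbation of it is the PAC-Bayesian margin argument of \cite{LST} and \cite{McA}. Splitting a dependent sample at random goes back to \cite{BS}, and the passage from a supremum norm to a Hilbert space by a nonlinear map is in the spirit of \cite{Mat}. For independent data, the role of the limiting exponent $2$ is familiar from the bounds of \cite{SST} for smooth losses. Our counterexample is related to their example with orthonormal regressors.

Section~\ref{Sec1} fixes the dependence conditions. Sections~\ref{Sec2} and~\ref{Sec3} each contain one maximal inequality, the first for $\alpha$-mixing fields and the second for conditionally centered fields. In Section~\ref{Sec4} we prove the upper and the lower bound for the regression estimator. The appendix states three results which we quote.

\section{Two dependence conditions for spatial processes}\label{Sec1}

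Let $\cH$ and $\cH'$ be separable real Hilbert spaces. Both norms are written $\norm{\cdot}$. For $n\in\N_+^N$ put
$$
I_n=\{1,\ldots,n_1\}\times\cdots\times\{1,\ldots,n_N\},\qquad V=|I_n|,\qquad \ell=\log V .
$$
We always assume $V\ge3$. The shape of $I_n$ is not restricted. The letters $c$ and $C$ stand for positive constants which may change from line to line. They depend only on $N$, $d$, $q$ and the constants in the assumptions.

For two $\sigma$-algebras let $\alpha(\cF,\cF')=\sup\{|\p(E\cap E')-\p(E)\p(E')|:E\in\cF,\,E'\in\cF'\}$. Given a random field on $\Z^N$, let $\cF(I)$ be generated by its values on $I$, and let $d_\infty$ be the distance in the maximum norm. Our first condition is that for all finite $I,J\subseteq\Z^N$
\begin{align}\label{Mixing}
\alpha(\cF(I),\cF(J))\le c_0(|I|+|J|)^{c_0}\exp(-c_1d_\infty(I,J)).
\end{align}
Because of the polynomial factor, this is weaker than the mixing condition of \cite{Krebs}. Stationarity is not required.

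The second condition concerns an $\cH'$-valued field $\epsilon$ relative to an $\cH$-valued field $X$. Order $I_n$ lexicographically. Let $\cM_{s,k}(\epsilon)$ be generated by all $X_t$, $t\in I_n$, together with those $\epsilon_t$, $t\in I_n$, for which $t$ precedes $s$ and $d_\infty(s,t)\ge k$. We call $\epsilon$ \emph{asymptotically centered given $X$} if for all $n$, $s\in I_n$ and $k\ge1$
\begin{align}\label{Centered}
\E\norm{\E[\epsilon_s\mid\cM_{s,k}(\epsilon)]}\le c_0V^{c_0}\exp(-c_1k).
\end{align}
This is true for independent pairs $(X_s,\epsilon_s)$ with $\E[\epsilon_s\mid X_s]=0$. By Lemma~\ref{Cov} and truncation, it is true if $\epsilon$ is independent of $X$, centered, bounded in $L^2$ and satisfies \eqref{Mixing}. It also admits errors which are not mixing, such as the centered autoregression of \cite{Andrews} taken independent of $X$.

Under both conditions we divide $I_n$ into its nonempty residue classes $I^1,\ldots,I^b$ modulo $k\Z^N$. Here $k=\lceil a\ell\rceil$ for a constant $a$, so that $b\le\min(V,C\ell^N)$.

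Our inequalities are uniform over mixtures of indicator functions. A \emph{random set} consists of a probability measure $\mu$ on a standard Borel space $\Gamma$ and a measurable subset of $\Gamma\times\cH$ with sections $D_\omega\subseteq\cH$, $\omega\in\Gamma$. It does not depend on the data. For a probability measure $\rho$ on $\Gamma$ with a density in $L^2(\mu)$ set
$$
g_\rho(y)=\rho\{\omega:y\in D_\omega\},\qquad p(\rho)=\ell+\log\norm{\mathrm d\rho/\mathrm d\mu}_{L^2(\mu)} .
$$
The number $p(\rho)\ge\ell$ takes the place of an entropy. Finally, for a bounded measurable $g$ write
$$
\hat m(g)=\sum_{s\in I_n}g(X_s),\qquad m(g)=\E\,\hat m(g).
$$

\section{Maximal inequalities for \texorpdfstring{$\alpha$}{alpha}-mixing processes on \texorpdfstring{$N$}{N}-dimensional lattices}\label{Sec2}

The first inequality does not pass through exponentially small tail probabilities. The idea is as follows. If the sample deviates strongly on some of the sets $D_\omega$, then two random halves of it deviate on roughly the same sets. Each half can encode these sets as a unit vector in $L^2(\mu)$. The two vectors are then correlated, which the mixing condition forbids.

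\begin{proposition}\label{PropMixing}
Let the $\cH\times\cH'$-valued field $(X_s,\xi_s)$ satisfy \eqref{Mixing} and $\norm{\xi_s}\le1$. Fix a random set. With probability at least $1-CV^{-2}$, simultaneously for all $\rho$,
$$
\Norm{\sum_{s\in I_n}\bigl(\xi_sg_\rho(X_s)-\E[\xi_sg_\rho(X_s)]\bigr)}^2\le C\ell^N\,p(\rho)^2\,\bigl(\hat m(g_\rho)+m(g_\rho)+\ell^N\bigr).
$$
\end{proposition}

\begin{proof}
Choose $a$ so large that any two disjoint subsets of one residue class have a mixing coefficient of at most $\alpha:=V^{-3}$. Fix a class $I$. For a Borel set $D\subseteq\cH$ and $L\subseteq I$ put
$$
U_s=\xi_s\1{X_s\in D}-\E[\xi_s\1{X_s\in D}],\qquad \nu_s=\1{X_s\in D}+\p(X_s\in D),\qquad T_L=\sum_{s\in L}(U_s,\nu_s).
$$
We have $\norm{U_s}\le\nu_s\le2$, so $T_L$ lies in the cone $\{(u,v):\norm u\le v\}$. On this cone define $\Phi(u,v)=\norm u/\sqrt{1+v}$. Then $\Phi(2T)\le2\Phi(T)$ and
\begin{align}\label{PhiLip}
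|\Phi(u,v)-\Phi(u',v')|\le\frac{\norm{u-u'}}{\sqrt{1+v}}+v'\Bigl|\frac1{\sqrt{1+v}}-\frac1{\sqrt{1+v'}}\Bigr|\le\frac{\norm{u-u'}+|v-v'|}{\sqrt{1+v}}.
\end{align}
Let $\eta_s$ be independent symmetric signs, independent of the data, and let $L^\pm=\{s\in L:\eta_s=\pm1\}$. Since $2T_{L^\pm}=T_L\pm\sum_{s\in L}\eta_s(U_s,\nu_s)$, inequality \eqref{PhiLip} gives
\begin{align}\label{Split}
|\Phi(2T_{L^\pm})-\Phi(T_L)|\le\Delta_L:=\frac{\norm{\sum_{s\in L}\eta_sU_s}+|\sum_{s\in L}\eta_s\nu_s|}{(1+\sum_{s\in L}\nu_s)^{1/2}}.
\end{align}
Write $\p_\eta$ and $\E_\eta$ when only the signs are random. From $\sum\nu_s^2\le2\sum\nu_s$ we get $\E_\eta\Delta_L\le2\sqrt2<3$. Changing $\eta_s$ changes $\Delta_L$ by at most $4\nu_s(1+\sum_{t\in L}\nu_t)^{-1/2}$, and the squares of these numbers add up to at most $32$. Markov's inequality and the bounded differences inequality show that, for every value of the data,
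\begin{align}\label{DeltaBounds}
\p_\eta(\Delta_L\le6)\ge1/2,\qquad\E_\eta e^{2\Delta_L}\le e^{22}.
\end{align}
The rest of the proof has three parts.

(A) \emph{A single set.} Let $u(r)$ be the supremum of $\p(\Phi(T_L)>r)$ over all $D$ and all $L\subseteq I$. By Lemma~\ref{Cov},
$$
\E\Norm{\sum_{s\in L}U_s}^2\le\sum_{s\in L}\p(X_s\in D)+60\alpha V^2 .
$$
Hence $\E\Phi(T_L)^2\le60$ and $u(22)\le1/8$. If $\Phi(T_L)>2r+6$ and $\Delta_L\le6$, then \eqref{Split} shows that both $\Phi(T_{L^+})$ and $\Phi(T_{L^-})$ exceed $r$. Conditioning on the signs and using the mixing bound, we obtain
$$
u(2r+6)\le2\bigl(u(r)^2+\alpha\bigr).
$$
The numbers $y_j=4u(28\cdot2^j-6)$ therefore satisfy $y_0\le1/2$ and $y_{j+1}\le\max(y_j^2,16\alpha)$. As $16\alpha\le1$, induction gives $y_j\le\max(2^{-2^j},16\alpha)$. Consequently there is an $r\le C\ell$ with
\begin{align}\label{Single}
\p(\Phi(2T_L)>r)\le4\alpha\quad\text{for all $D$ and all }L\subseteq I.
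\end{align}

(B) \emph{All sets at once.} Now take $D=D_\omega$, and regard $H=\Phi(T_I)$, $H_L=\Phi(2T_L)$ and $\Delta=\Delta_I$ as bounded functions of $\omega$. Put $z=e^{2r}/\alpha$ and
$$
Z=\int e^{2H}\intd\mu,\qquad Z_L=\int e^{2H_L}\intd\mu,\qquad\psi_L=Z_L^{-1/2}e^{H_L}\,\1{Z_L>z}.
$$
Then $\psi_L$ is a nonnegative $\cF(L)$-measurable element of the unit ball of $L^2(\mu)$. Its mean is small. Indeed, distinguishing $H_L(\omega)\le r$ from $H_L(\omega)>r$ and using \eqref{Single},
$$
\E\psi_L(\omega)\le\sqrt\alpha+\bigl(4\alpha\,\E\psi_L(\omega)^2\bigr)^{1/2}.
$$
Thus $\norm{\E\psi_L}_{L^2(\mu)}\le3\sqrt\alpha$, and Lemma~\ref{Cov} in the space $L^2(\mu)$ yields
\begin{align}\label{Uncorrelated}
\E\scalar{\psi_L}{\psi_{I\setminus L}}\le9\alpha+15\alpha\quad\text{for every }L\subseteq I.
\end{align}
On the other hand, fix the data and let $\pi$ be the probability measure $Z^{-1}e^{2H}\mu$. It does not depend on the signs. Put $C_0=2e^{22}$. By \eqref{DeltaBounds}, the inequality $\int e^{2\Delta}\intd\pi\le C_0$ holds with $\p_\eta$-probability at least $1/2$. When it holds, Jensen's inequality gives $\int e^{-2\Delta}\intd\pi\ge1/C_0$, and \eqref{Split} gives
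$$
Z/C_0\le Z_{I^\pm}\le C_0Z,\qquad\int e^{H_{I^+}+H_{I^-}}\intd\mu\ge Z/C_0 .
$$
If moreover $Z>C_0z$, it follows that $\scalar{\psi_{I^+}}{\psi_{I^-}}\ge C_0^{-2}$. This inner product is never negative. Averaging \eqref{Uncorrelated} over the signs therefore shows that $\p(Z>C_0z)\le48C_0^2\alpha$.

(C) \emph{Change of measure.} Write $H^i$ for the function $H$ of the class $I^i$. By part (B), with probability at least $1-CV^{-2}$ we have $\int e^{2H^i}\intd\mu\le e^{C\ell}$ for all $i\le b$. On this event the Cauchy--Schwarz inequality gives $\int e^{H^i}\intd\rho\le e^{Cp(\rho)}$ for every $\rho$. Since $(\log x)^2$ is concave on $[e,\infty)$,
$$
\int(H^i)^2\intd\rho\le\Bigl(1+\log\int e^{H^i}\intd\rho\Bigr)^2\le Cp(\rho)^2.
$$
By Fubini's theorem the sum in the statement equals $\int\sum_{s\in I_n}U_s\intd\rho$. Its norm is at most
\begin{align}\label{CS}
\sum_{i=1}^b\int H^i\Bigl(1+\sum_{s\in I^i}\nu_s\Bigr)^{1/2}\intd\rho\le\Bigl(\sum_{i=1}^b\int(H^i)^2\intd\rho\Bigr)^{1/2}\bigl(b+\hat m(g_\rho)+m(g_\rho)\bigr)^{1/2}.
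\end{align}
Since $b\le C\ell^N$, the claim follows.
\end{proof}

\begin{corollary}\label{Finite}
Let $X$ satisfy \eqref{Mixing}, let $p\ge\ell$ and let $\mathcal D$ be a family of at most $e^p$ Borel sets. With probability at least $1-CV^{-2}$,
$$
\max_{D\in\mathcal D}\Bigl|\frac1V\sum_{s\in I_n}\bigl(\1{X_s\in D}-\p(X_s\in D)\bigr)\Bigr|\le C\,\frac{p\,\ell^{N/2}}{\sqrt V}.
$$
\end{corollary}
\begin{proof}
Take $\xi_s=1$, let $\mu$ be uniform on $\mathcal D$ and let $\rho$ be a point mass.
\end{proof}

For $N\ge3$ this cannot be obtained from a general tail bound under \eqref{Mixing} and a union bound. To see why, let $I_n$ be a cube and start from independent symmetric signs. With probability $\exp(-c_1V^{1/N})$, replace all signs in $I_n$ by one of them. The resulting field satisfies \eqref{Mixing} with $c_0=3$, and its mean over $I_n$ has modulus $1$ with at least that probability. A union bound thus stops at $p$ of order $V^{1/N}$, whereas Corollary~\ref{Finite} reaches $V^{1/2}$ up to logarithms.

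\section{Maximal inequalities for conditionally centered spatial processes}\label{Sec3}

Under the second dependence condition, $p(\rho)^2$ can be replaced by $p(\rho)$. No assumption on $X$ is needed here.

\begin{proposition}\label{PropCentered}
Let $\norm{\xi_s}\le1$. Suppose that $\E\norm{\E[\xi_s\mid\cM_{s,k}(\xi)]}\le V^{-3}$ for all $s\in I_n$, where $k=\lceil a\ell\rceil$. Fix a random set. With probability at least $1-2V^{-2}$, simultaneously for all $\rho$,
$$
\Norm{\sum_{s\in I_n}\xi_sg_\rho(X_s)}^2\le C\ell^N\,p(\rho)\,\bigl(\hat m(g_\rho)+\ell^N\bigr).
$$
\end{proposition}

\begin{proof}
For $s\in I^i$ let $\bar\xi_s$ be the conditional expectation of $\xi_s$ given $(X_t)_{t\in I_n}$ and the preceding $\xi_t$ with $t\in I^i$. These variables are $\cM_{s,k}(\xi)$-measurable, so $\E\norm{\bar\xi_s}\le V^{-3}$. Hence $\sum_s\norm{\bar\xi_s}\le1$ with probability at least $1-V^{-2}$. Define
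$$
H^i(\omega)=\Norm{\sum_{s\in I^i}(\xi_s-\bar\xi_s)\1{X_s\in D_\omega}}\Bigl(1+\sum_{s\in I^i}\1{X_s\in D_\omega}\Bigr)^{-1/2}.
$$
Given $(X_t)_{t\in I_n}$, the terms of the first sum are martingale differences of norm at most $2\cdot\1{X_s\in D_\omega}$. Lemma~\ref{Pinelis} gives $\p(H^i(\omega)\ge r)\le2e^{-r^2/8}$, whence $\E\exp(H^i(\omega)^2/16)\le3$. By Fubini's theorem and Markov's inequality, with probability at least $1-V^{-2}$,
$$
\int\exp\bigl((H^i)^2/16\bigr)\intd\mu\le3V^3\quad\text{for all }i\le b.
$$
On this event the inequalities of Jensen and Cauchy--Schwarz show that, for every $\rho$,
$$
\int(H^i)^2\intd\rho\le32\log\int\exp\bigl((H^i)^2/32\bigr)\intd\rho\le Cp(\rho).
$$
As in \eqref{CS}, the norm in the statement is then at most $1+(Cb\,p(\rho))^{1/2}(b+\hat m(g_\rho))^{1/2}$.
\end{proof}

\section{The critical exponent in the functional kernel regression model}\label{Sec4}

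Consider the model
$$
Y_s=\Psi(X_s)+\epsilon_s,\qquad s\in\Z^N,
$$
with regressors in $\cH$ and responses in $\cH'$. For a bandwidth $h=h_n$ put $w_x(y)=K(\norm{y-x}/h)$. The estimator is
$$
\hat\Psi_h(x)=\frac{\sum_{s\in I_n}Y_s\,w_x(X_s)}{\sum_{s\in I_n}w_x(X_s)},\qquad\text{where }0/0=0 .
$$
Our main case is $\cH=L^2([0,1]^d)$ with Lebesgue measure, where $x$ ranges over the Lipschitz ball
$$
\cG(R)=\Bigl\{x:\ \sup_u|x(u)|+\sup_{u\ne v}\frac{|x(u)-x(v)|}{|u-v|}\le R\Bigr\}.
$$
We use the following conditions.
\begin{enumerate}
\item\label{C1} $\norm{\Psi(x)-\Psi(y)}\le L_\Psi\norm{x-y}^r$ for some $r\in(0,1]$ and all $x,y$.
\item\label{C2} $K(u)=(1-u^2)_+^q$ for some $q>0$.
\item\label{C3} The $X_s$ have a common law, and $\p(\norm{\epsilon_s}\ge z)\le c_0\exp(-c_1z^\gamma)$ for some $\gamma>0$, all $s$ and all $z>0$.
\item\label{C4} The field $X$ satisfies \eqref{Mixing}, and $\epsilon$ satisfies \eqref{Centered}.
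\item\label{C5} The field $(X,Y)$ satisfies \eqref{Mixing}, and $\E[\epsilon_s\mid X_s]=0$ for all $s$.
\end{enumerate}
Condition~\ref{C2} contains the Epanechnikov, biweight and triweight kernels as the cases $q=1,2,3$. Conditions~\ref{C4} and~\ref{C5} are alternatives, and independent data with $\E[\epsilon_s\mid X_s]=0$ satisfy both. We set
$$
\kappa=1\text{ under Condition~\ref{C4}},\qquad\kappa=2\text{ under Condition~\ref{C5}}.
$$
Let $F_x(h)=\p(\norm{X_s-x}\le h)$, and let $A=A_n\subseteq\cH$ be the nonempty set of evaluation points. The law of the regressor enters only through the \emph{local sample size}
$$
M_n=V\inf_{x\in A_n}F_x(h/4).
$$
Finally, we put $\beta=2d/(d+2)$ if $A_n=\cG(R_n)$, and $\beta=2$ if $A_n$ is an arbitrary set. The first lemma explains why no entropy condition has to be assumed.

\begin{lemma}\label{Cover}
Let $M_n\ge1$. There is a set $P\subseteq A$ with $|P|\le V$ such that every $x\in A$ is within $h/2$ of $P$. Moreover, for each integer $j\ge0$ there is a set $P_j\subseteq\cH$ with $\log|P_j|\le C\ell\,2^{j\beta}$ such that every $x\in A$ is within $h\,2^{-j(1-\beta/2)}$ of $P_j$.
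\end{lemma}
\begin{proof}
Consider points of $A$ whose mutual distances exceed $h/2$. The closed balls of radius $h/4$ around them are disjoint, and each has probability at least $1/V$. So there are at most $V$ such points, and a maximal family serves as $P$. For $\beta=2$ take $P_j=P$.

If $A=\cG(R)$, the existence of $P$ and the lower bound in Lemma~\ref{Entropy} imply $(R/h)^d\le C\ell$. The upper bound in that lemma then provides $P_j$, because $d(1-\beta/2)=\beta$.
\end{proof}

The next lemma splits the kernel into layers. Layer $j$ has height of order $2^{-jq}$ and resolves the boundary of the window at the scale $2^{-j}h$. Covering $\cG(R)$ at that scale would cost an entropy of order $2^{jd}$. We use the coarser set $P_j$ and absorb the remaining distance into a Gaussian shift, which lowers the cost to $2^{j\beta}$. For the kernels of Condition~\ref{C2} the smoothing merely multiplies the kernel by a constant, up to a negligible error.

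\begin{lemma}\label{Layers}
Let Condition~\ref{C2} hold and let $M_n\ge1$. There are a random set, numbers $0<a_j\le C2^{-jq}$ and probability measures $\rho_{x,j}$ for $x\in A$, $j\ge0$, such that the functions $g_{x,j}=g_{\rho_{x,j}}$ satisfy
$$
\sup_{y\in\cH}\Bigl|w_x(y)-\sum_{j\ge0}a_jg_{x,j}(y)\Bigr|\le\frac CV\qquad\text{and}\qquad p(\rho_{x,j})\le C\ell\,2^{j\beta}.
$$
\end{lemma}

\begin{proof}
Put $t_x(y)=1-\norm{y-x}^2/h^2$, so that $w_x=(t_x)_+^q$. Let $G$ be standard normal, let $\sigma=(8\ell)^{-1/2}$ and define $\phi_\lambda(t)=\p(t+2\lambda\sigma G>2\lambda)$. The event $|\sigma G|>1/2$ has probability at most $2/V$. Outside this event $2(1-\sigma G)\in[1,3]$, and so for $t\le1$
$$
\int_0^1q\lambda^{q-1}\1{t>2\lambda(1-\sigma G)}\intd\lambda=t_+^q\,\bigl(2(1-\sigma G)\bigr)^{-q}.
$$
Taking expectations, we find a number $c_*\in[3^{-q-1},1]$ such that
\begin{align}\label{Mixture}
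\Bigl|\int_0^1q\lambda^{q-1}\phi_\lambda(t)\intd\lambda-c_*t_+^q\Bigr|\le\frac2V\quad\text{for all }t\le1 .
\end{align}
Let $\chi_j$ be the probability measure on $(2^{-j-1},2^{-j}]$ with density proportional to $\lambda^{q-1}$. Set $a_j=c_*^{-1}(2^{-jq}-2^{-(j+1)q})$.

We now define the random set. Under $\mu$, draw $j\ge0$ with probability $2^{-j-1}$. Given $j$, draw independently $v$ uniformly from $P_j$, $\lambda$ from $\chi_j$, and a sequence $(G_i)$ of independent standard normal variables. Fix an orthonormal basis $(e_i)$ of $\cH\oplus\R^2$. Put $W(\zeta)=\sum_iG_i\scalar\zeta{e_i}$ if the series converges, and $W(\zeta)=0$ otherwise. For $z=(y-v)/h$ with $\norm z\le2$ define the unit vector
$$
\zeta_v(y)=5^{-1/2}\bigl(z,\,1,\,(4-\norm z^2)^{1/2}\bigr).
$$
For $\omega=(j,v,\lambda,(G_i))$ set
$$
D_\omega=\bigl\{y:\ \norm{y-v}\le2h,\ \ t_v(y)+2\lambda\sigma W(\zeta_v(y))>2\lambda\bigr\}.
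$$

Given $x\in A$ and $j$, choose $v\in P_j$ such that $u=(x-v)/h$ satisfies $\norm u\le2^{-j(1-\beta/2)}\le1$. The vector $\theta=\sqrt5\,(2u,-\norm u^2,0)$ satisfies $\norm\theta\le5\norm u$ and
$$
t_x(y)=t_v(y)+\scalar\theta{\zeta_v(y)}\quad\text{if }\norm{y-v}\le2h .
$$
Under $\rho_{x,j}$, keep $j$ and this $v$ fixed, draw $\lambda$ from $\chi_j$, and shift the mean of each $G_i$ to $\scalar\theta{e_i}/(2\lambda\sigma)$. Given $\lambda$, the variable $t_v(y)+2\lambda\sigma W(\zeta_v(y))$ then has the law of $t_x(y)+2\lambda\sigma G$. Therefore
$$
g_{x,j}(y)=\1{\norm{y-v}\le2h}\int\phi_\lambda(t_x(y))\,\chi_j(\mathrm d\lambda).
$$
Where the indicator vanishes we have $t_x(y)<0$, and so $\phi_\lambda(t_x(y))\le\p(\sigma G>1)\le1/V$. Together with \eqref{Mixture}, this proves the approximation of $w_x$.

By the Cameron--Martin formula,
$$
\Norm{\frac{\mathrm d\rho_{x,j}}{\mathrm d\mu}}_{L^2(\mu)}^2=2^{j+1}|P_j|\int\exp\Bigl(\frac{\norm\theta^2}{4\lambda^2\sigma^2}\Bigr)\chi_j(\mathrm d\lambda)\le2^{j+1}|P_j|\exp\bigl(200\,\ell\,2^{j\beta}\bigr).
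$$
Lemma~\ref{Cover} now gives the bound on $p(\rho_{x,j})$.
\end{proof}

We come to the upper bound. The index $n$ runs through any sequence of distinct points of $\N_+^N$. The sets $A_n$, the radii $R_n$ and the bandwidths $h_n$ are deterministic.

\begin{theorem}[Uniform convergence]\label{Upper}
Assume Conditions \ref{C1}--\ref{C3} and one of Conditions \ref{C4} and \ref{C5}. Suppose that
$$
M_n\ge\Lambda_n:=\ell^{N+3}\,V^{(1-q/(\kappa\beta))_+}.
$$
Then
$$
\sup_{x\in A_n}\norm{\hat\Psi_h(x)-\Psi(x)}=\cO\Bigl(\ell^{1/\gamma}\sqrt{\Lambda_n/M_n}\Bigr)+\cO(h^r)\quad a.s.
$$
\end{theorem}

\begin{proof}
We prove the bound for large $V$ outside an event of probability $CV^{-2}$. Since $\sum_{n\in\N_+^N}|I_n|^{-2}<\infty$, the Borel--Cantelli lemma then gives the claim. Whenever $\hat m(w_x)>0$, Condition~\ref{C1} implies
\begin{align}\label{Decomposition}
\norm{\hat\Psi_h(x)-\Psi(x)}\le L_\Psi h^r+\frac{\norm{\sum_{s\in I_n}\epsilon_sw_x(X_s)}}{\hat m(w_x)}.
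\end{align}

We first treat the denominator. For $v$ in the set $P$ of Lemma~\ref{Cover}, let $f_v$ be the indicator of the closed ball of radius $h/4$ around $v$. Apply Proposition~\ref{PropMixing} with $\xi_s=1$, with $\mu$ uniform on these balls and with point masses $\rho$. For all $v\in P$ we obtain
$$
|\hat m(f_v)-m(f_v)|^2\le C\ell^{N+2}\bigl(\hat m(f_v)+m(f_v)+\ell^N\bigr).
$$
As $m(f_v)\ge M_n\ge\ell^{N+3}$, this forces $\hat m(f_v)\ge M_n/2$ for large $V$. If $\norm{x-v}\le h/2$, then $w_x\ge(7/16)^qf_v$. Hence
\begin{align}\label{Denominator}
\inf_{x\in A_n}\hat m(w_x)\ge cM_n\ge c\Lambda_n .
\end{align}

For the numerator we truncate the errors. By Condition~\ref{C3} there is a level $1\le B\le C\ell^{1/\gamma}$ such that
$$
\p(\norm{\epsilon_s}>B)\le\E\bigl[\norm{\epsilon_s}\1{\norm{\epsilon_s}>B}\bigr]\le V^{-3}/2 .
$$
Put $\xi_s=B^{-1}\epsilon_s\1{\norm{\epsilon_s}\le B}$. With probability at least $1-V^{-2}$ we have $\epsilon_s=B\xi_s$ for all $s\in I_n$. Under Condition~\ref{C4}, the field $\xi$ satisfies the assumption of Proposition~\ref{PropCentered} if the constant $a$ is large enough. In that case set
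$$
S(g)=\sum_{s\in I_n}\xi_sg(X_s),\qquad Q(g)=\hat m(g).
$$
Under Condition~\ref{C5}, Proposition~\ref{PropMixing} applies, and we set
$$
S(g)=\sum_{s\in I_n}\bigl(\xi_sg(X_s)-\E[\xi_sg(X_s)]\bigr),\qquad Q(g)=\hat m(g)+m(g).
$$
In both cases $S$ and $Q$ are linear, $Q$ is positive, and both are bounded by $2V\sup|g|$. Use the random set of Lemma~\ref{Layers}. Outside an event of probability $CV^{-2}$ we have, for all $x\in A_n$ and $j\ge0$,
$$
\norm{S(g_{x,j})}^2\le C\ell^{N+2}\,2^{j\kappa\beta}\bigl(Q(g_{x,j})+\ell^N\bigr).
$$
Let $J\le C\ell$ be the smallest integer with $2^{J\kappa\beta}\ge V$. The layers $j\ge J$ contribute at most $CV2^{-Jq}\le CV^{1-q/(\kappa\beta)}$ to $S(w_x)$. For the other layers note that
$$
\sum_{j<J}a_j2^{j\kappa\beta}\le CJ\,V^{(1-q/(\kappa\beta))_+},\qquad\sum_{j<J}a_j\bigl(Q(g_{x,j})+\ell^N\bigr)\le Q(w_x)+C\ell^N .
$$
The Cauchy--Schwarz inequality now gives
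\begin{align}\label{Relative}
\norm{S(w_x)}\le C\bigl(\sqrt{\Lambda_nQ(w_x)}+\Lambda_n\bigr)\quad\text{for all }x\in A_n .
\end{align}

Two more observations are needed under Condition~\ref{C5}. First, \eqref{Relative} also holds for the constant field $\xi_s=1$. This shows that $m(w_x)\le C(\hat m(w_x)+\Lambda_n)$. Second, $\E[\epsilon_sw_x(X_s)]=0$, so by the choice of $B$ the centering terms in $S(w_x)$ have total norm at most $1$. Under either condition, \eqref{Denominator} and \eqref{Relative} therefore yield
$$
\Norm{\sum_{s\in I_n}\epsilon_sw_x(X_s)}\le CB\sqrt{\Lambda_n\hat m(w_x)}\quad\text{for all }x\in A_n .
$$
Insert this in \eqref{Decomposition} and use \eqref{Denominator} once more.
\end{proof}

The next theorem shows that for $\kappa=1$ the power of $V$ in $\Lambda_n$ cannot be lowered. This is so even for independent data, bounded real responses and a fixed radius.

\begin{theorem}[Failure below the critical exponent]\label{Lower}
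Let $d,N\ge1$, $\beta=2d/(d+2)$ and $K(u)=(1-u^2)^q_+$ with $0<q<\beta$. There are independent and identically distributed pairs $(X_s,Y_s)$, a sequence of cubes $I_n$ with $V\to\infty$ and bandwidths $h_n\to0$ with the following properties. The $X_s$ are Lipschitz functions on $[0,1]^d$. The $Y_s$ are symmetric signs independent of $X$, so that $\Psi=0$. The local sample size of $A_n=\cG(1)$ satisfies
$$
M_n\ge c\,\ell^{-3}\,V^{1-q/\beta},
$$
and yet $\sup_{x\in\cG(1)}|\hat\Psi_h(x)-\Psi(x)|\to1$ a.s.
\end{theorem}

\begin{proof}
We first construct points from which a window can select an arbitrary subset. Fix a Lipschitz function on $[0,1]^d$ which vanishes on the boundary and has $L^2$-norm $1$. Let $m$ be the $d$-th power of an integer. Divide $[0,1]^d$ into $m$ equal cubes and place a rescaled copy of norm $1$ on each of them. This gives orthonormal functions $e_1,\ldots,e_m$. Any sum $\sum_i\pm e_i$ has supremum norm and Lipschitz constant at most $Cm^{1/2+1/d}=Cm^{1/\beta}$.

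Put $\delta=cm^{-1/\beta}$, with $c$ so small that $\delta^2m\le1/2$ and $\delta\sum_i\pm e_i\in\cG(1)$. For $h\le1$ and $\tau\in\{-1,1\}^m$ define
$$
x_\tau=h\delta\sum_{i=1}^m\tau_ie_i\in\cG(1),\qquad y_i=h\vartheta e_i,\qquad\vartheta=(1-\delta^2m)^{1/2}.
$$
Then $\norm{x_\tau}\le h$ and $\norm{y_i-x_\tau}^2=h^2(1-2\vartheta\delta\tau_i)$. Hence
\begin{align}\label{Select}
w_{x_\tau}(y_i)=(2\vartheta\delta)^q\,\1{\tau_i=1},\qquad\text{where }2\vartheta\ge1 .
\end{align}

The law of $X_s$ is a mixture of point masses at nonzero Lipschitz functions, built in stages. Stage $0$ consists of the constant function $1$, and we put $V_0=2$. At stage $k\ge1$ make the following choices in turn.
\begin{itemize}
\item Choose $h_k\le1/k$ such that the finitely many atoms of the earlier stages all have norm larger than $2h_k$.
\item Choose a finite set $E_k$ of nonzero Lipschitz functions such that every $x\in\cG(1)$ is within $h_k/4$ of $E_k$.
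\item Choose a cube whose volume $V_k$ is so large that $\ell_k=\log V_k\ge\max(|E_k|,4V_{k-1}^2)$ and that the interval $[V_k/(2\ell_k),V_k/\ell_k]$ contains a $d$-th power $m_k$.
\end{itemize}
Let $\delta_k$ and $y_1,\ldots,y_{m_k}$ be as above for $m=m_k$ and $h=h_k$. Give each $y_i$ the mass $1/V_k$. Give each point of $E_k$ the mass $m_k\delta_k^q/(V_k\ell_k|E_k|)$. The total mass of stage $k$ is at most $2/\ell_k\le1/(2V_{k-1}^2)$. Thus the stages after $k$ together have mass at most $V_k^{-2}$. In particular, all stages $k\ge1$ together have mass at most $1/4$, and stage $0$ receives the rest. The atoms in $E_k$ ensure that
$$
V_k\inf_{x\in\cG(1)}F_x(h_k/4)\ge\frac{m_k\delta_k^q}{\ell_k|E_k|}\ge c\,\ell_k^{-3}\,V_k^{1-q/\beta}.
$$

Now consider the sample on the $k$-th cube, and label each observation by the component of the mixture from which it was drawn. Call $i\le m_k$ \emph{good} if $y_i$ was drawn exactly once and the corresponding response is $+1$. The expected number of good indices is $\frac12m_k(1-1/V_k)^{V_k-1}\ge m_k/(2e)$. Changing one observation changes their number by at most $2$. By the bounded differences inequality and Markov's inequality, the following three statements hold outside an event of probability at most $\exp(-cV_k/\ell_k^2)+\ell_k^{-1/2}+V_k^{-1}$:
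\begin{itemize}
\item at least $m_k/6$ indices are good;
\item at most $m_k\delta_k^q\ell_k^{-1/2}$ observations come from $E_k$;
\item no observation comes from a later stage.
\end{itemize}
These probabilities are summable in $k$. Choose $\tau_i=1$ exactly for the good indices. At $x_\tau$ the observations from earlier stages have weight zero. By \eqref{Select}, the observations drawn from the $y_i$ have total weight at least $m_k\delta_k^q/6$, and all of those with positive weight have response $+1$. The remaining observations have total weight at most $m_k\delta_k^q\ell_k^{-1/2}$. Therefore, almost surely for all large $k$,
$$
\hat\Psi_{h_k}(x_\tau)\ge\frac{1-6\ell_k^{-1/2}}{1+6\ell_k^{-1/2}} .
$$
The right-hand side tends to $1$, and $|\hat\Psi_h|\le1$ everywhere.
\end{proof}

Under Condition~\ref{C4} the two theorems determine the required local sample size on $\cG(R)$ up to logarithmic factors. A power of $\log V$ suffices for every law of the regressor if and only if $q\ge2d/(d+2)$. For the Epanechnikov kernel this means $d\le2$, and for larger $d$ the requirement is $V^{(d-2)/(2d)}$. The biweight kernel works for every $d$. Under Condition~\ref{C5} a power of $\log V$ suffices for the biweight kernel if $d\le2$, for the triweight kernel if $d\le6$, and for $q=4$ on arbitrary sets $A_n$.

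We compare this with Theorem 4.3 of \cite{Krebs}, whose dependence assumptions imply Condition~\ref{C5}. The first stochastic term there, and the whole stochastic term of Theorem~\ref{Upper} for $q\ge\kappa\beta$, are respectively
$$
\frac{R_n^{5d/2}\,\ell^7}{V^{2/(N(5d+2))}\inf_{x\in\cG(R_n)}F_x(h)}\qquad\text{and}\qquad\frac{\ell^{(N+3)/2+1/\gamma}}{\bigl(V\inf_{x\in\cG(R_n)}F_x(h/4)\bigr)^{1/2}} .
$$
For kernels with $K(1)=0$, the small ball conditions of that paper make $F_x(h)$ and $F_x(h/4)$ comparable. Our bound needs none of those conditions, and no decay of the coordinates of the response. On the other hand, \cite{Krebs} admits more general kernels and pseudo-metrics, whereas Lemma~\ref{Layers} uses Condition~\ref{C2} and the inner product. A projection-based pseudo-metric $\norm{\Pi(x-y)}$ is covered by applying Theorem~\ref{Upper} to $\Pi X_s$, provided that $\Psi$ is H\"older continuous with respect to it.

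The theorem can also give the exact speed at which the radius may grow. Let $d=1$ and $q\ge2\kappa/3$, and let each $X_s$ be a Brownian motion started at an independent standard normal value. The squared Cameron--Martin norm of $x\in\cG(R)$ is $x(0)^2+\int_0^1x'(u)^2\intd u\le R^2$. The Cameron--Martin formula and the small ball bound for Brownian motion therefore give $F_x(h/4)\ge\exp(-R^2/2-C/h^2)$ for $h\le1$. Take $R_n=a\sqrt{2\log V}$.

If $a<1$ and $h=C'\ell^{-1/2}$ with $C'$ large, then $M_n\ge V^{(1-a^2)/2}$. So the error on $\cG(R_n)$ is $\cO(\ell^{-r/2})$ a.s., for every $N$. If $a>1$ and $h\to0$, the window around the constant function $R_n$ is empty with probability tending to one. Indeed, fix $0<u<\min(1,a^2-1)$. An observation in that window has a mean over $[0,u]$ of at least $R_n-h/\sqrt u$. This mean is centered normal with variance at most $1+u$, so the event has probability $o(1/V)$.

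One gap remains. Under Condition~\ref{C5} alone we have only shown that the critical exponent lies between $2d/(d+2)$ and $4d/(d+2)$. The difference comes from the square of $p(\rho)$ in Proposition~\ref{PropMixing}. It is open whether this square can be avoided for balls in a Hilbert space.

\appendix
\section{Appendix}

\begin{lemma}[\cite{DP}]\label{Cov}
Let $U$ and $U'$ be bounded random variables in a separable Hilbert space. Then
$$
|\E\scalar U{U'}-\scalar{\E U}{\E U'}|\le15\,\alpha(\sigma(U),\sigma(U'))\,\norm U_\infty\norm{U'}_\infty .
$$
\end{lemma}

\begin{lemma}[\cite{Pinelis}, Theorem 3.5]\label{Pinelis}
Let $U_1,\ldots,U_k$ be martingale differences in a separable Hilbert space with $\sum_i\norm{U_i}_\infty^2\le v$. Then $\p(\norm{\sum_iU_i}\ge r)\le2\exp(-r^2/(2v))$ for all $r>0$.
\end{lemma}

\begin{lemma}[\cite{KT}; \cite{Clements}]\label{Entropy}
Let $\mathcal N(R,\delta)$ be the least number of balls of radius $\delta$ in $L^2([0,1]^d)$ which cover $\cG(R)$. There are $c,C>0$, depending only on $d$, such that $\log\mathcal N(R,\delta)\le C(R/\delta)^d$ for all $\delta>0$ and $\log\mathcal N(R,\delta)\ge c(R/\delta)^d$ for $\delta\le cR$.
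\end{lemma}

\end{document}
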